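# Unsplittable Degree-Constrained Flows: The Exact Congestion Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow is *d-furcated* if it leaves each node on at most $d$ arcs, and *unsplittable* if each commodity follows one path. Consider a single-sink directed network with uniform node capacities, commodities of size at most $\delta\le 1$, and a fractional flow of congestion one. For $d\ge2$, Donovan, Shepherd, Vetta and Wilfong showed that both restrictions can be met with congestion $1+\frac1{d-1}+\delta$. We determine how far this bound can be improved. For every $d\ge 2$ and every $\delta\in(0,1]$, we prove a lower bound of

$$1+\max_{q\in\{1,2,\dots\}}\ \min\Big\{q\delta,\ \frac{q}{(q-1)(d-1)+1}\Big\}$$

on the worst-case congestion, and we match it with a polynomial time algorithm. In particular, for $d=2$ the answer is $2$ for all $\delta$, exactly as for splittable commodities.

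We also study arc costs, for splittable commodities. The exact gap remains $1+\frac1{d-1}$ if the total cost may not rise. If the cost to the worst-off source may not rise, the gap is at least $1+\frac1{d-2}$ for $d\ge3$, and $\Omega(\log n)$ for $d=2$.

**Keywords:** network flows, unsplittable flows, bifurcated flows, congestion, lower bounds

## 1. INTRODUCTION

We study routing to a single sink when each node has few next hops. An instance consists of a directed graph $G=(V\cup\{t\},A)$, without loops or parallel arcs, and a finite set of *commodities*. Each commodity has a positive size and must travel from its starting node in $V$ to the sink $t$. Several commodities may start at one node. This is no more general than one per node, since each can be given a private starting node with a single outgoing arc.

The *load* $f(v)$ of a node $v\in V$ is the amount of flow leaving it. Node capacities are uniform, so the *congestion* of $f$ is $\max_{v\in V}f(v)$. An unrestricted flow is called *fractional*. We consider two restrictions.

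- *d-furcated flows:* at most $d$ arcs leaving any node carry flow. Such flows are *confluent* if $d=1$ and *bifurcated* if $d=2$.
- *Unsplittable flows:* every commodity is routed on a single path.

The restrictions naturally occur together. A routing table stores a bounded number of next hops per destination, and the packets of one connection should follow one path so that they arrive in order.

For $0<\delta\le1$, consider all instances that have sizes at most $\delta$ and admit a fractional flow of congestion at most one. The *congestion gap* $\Gamma(d,\delta)$ is the supremum, over these instances, of the least congestion of an unsplittable $d$-furcated flow.

### 1.1 Our Results and Previous Work

Each restriction is well understood in isolation. Dinitz, Garg and Goemans [2] showed that a flow can be made unsplittable while adding at most $\delta$ to any arc. For confluent flows the gap is $\Theta(\log n)$ on $n$ nodes [1]. Donovan, Shepherd, Vetta and Wilfong [3] proved that for splittable $d$-furcated flows, $d\ge2$, it is exactly $1+\frac1{d-1}$. By running the two roundings in succession they obtained [3, Theorem 7.1]

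$$\Gamma(d,\delta)\le 1+\tfrac1{d-1}+\delta. \tag{1}$$

To our knowledge, (1) has not been improved. Recent work on 2-splittable flows [5] limits the number of paths per commodity, which does not limit the number of arcs used at a node.

Must the two losses in (1) be added, or does the larger one suffice? In general neither is the case. Define

$$\varphi_d(\delta)=\max_{q\in\{1,2,\dots\}}\ \min\Big\{q\delta,\ \frac{q}{(q-1)(d-1)+1}\Big\}.$$

The maximum exists because the first term grows without bound and the second is nonincreasing in $q$. Our main result is the following.

**THEOREM 1.1.** *For all $d\ge2$ and $0<\delta\le1$, we have $\Gamma(d,\delta)=1+\varphi_d(\delta)$. The upper bound is achieved in polynomial time.*

Some values are shown below.

| $d$ | $\delta$ | Bound (1) | $\Gamma(d,\delta)$ |
|---|---|---|---|
| 2 | 1 | 3 | 2 |
| 2 | 1/2 | 5/2 | 2 |
| 3 | 1 | 5/2 | 2 |
| 3 | 2/3 | 13/6 | 5/3 |
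| 3 | 1/3 | 11/6 | 5/3 |
| 3 | 1/5 | 17/10 | 8/5 |

The formula has three notable consequences.

- We have $\varphi_2\equiv1$. Thus a bifurcated flow of congestion two can always be chosen to be unsplittable.
- Bound (1) can always be lowered by $\frac{\delta}{d-1}$. When $1/\delta=(q-1)(d-1)+1$ for an integer $q$, it can be lowered no further.
- We have $\varphi_d(\delta)=\delta$ precisely when $d\ge2/\delta$. This is therefore the exact number of next hops needed to retain the bound $1+\delta$ for unsplittable flows.

Letting $\delta\to0$ recovers the gap $1+\frac1{d-1}$ of [3].

Donovan et al. also ask about networks with costs. In Section 5 we show that, for splittable commodities, their exact constant survives the requirement that total cost not increase. By contrast, Goemans' conjecture, the cost version of the theorem of [2], was recently refuted by Rybin (see [7]). We then construct examples showing that the cost guarantee cannot be extended to the worst-off source.

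### 1.2 Overview of the Algorithm

We build on the algorithm of [2]. The gradual movement of commodities, the alternating cycles, and the special rule for arcs whose upstream graph is a path all come from that paper. There, commodities leave a node at different times, and so may use many different arcs.

Our modification is to make them wait. Nothing leaves a node until all that remains upstream of it is a path. We then *seal* the node and pack the waiting commodities into at most $d-1$ bundles. A sealed node accepts at most one further bundle. This extra bundle accounts both for the $d$th outgoing arc and for the entire overload. The lower bound shows that a network can force the worst case of the packing step.

Throughout, we cancel flow on directed cycles and assume that the given fractional flow is acyclic.

## 2. BUNDLES

A *bundle* $B$ is a nonempty set of commodities, and $|B|$ denotes its total size. The next lemma uses Graham's largest-first rule [4]. Bounds of this form are also known in fair division [6].

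**LEMMA 2.1.** *Commodities of size at most $\delta$ and total size at most one can be partitioned, in polynomial time, into at most $d-1$ bundles of size at most $\varphi_d(\delta)$.*

PROOF. Take $d-1$ bins. Consider the commodities in nonincreasing order of size, and place each in a currently lightest bin. Suppose the heaviest bin ends with $q$ commodities of total size $L$. Clearly $L\le q\delta$.

The last commodity in this bin has size at most $L/q$. When it was placed, every bin therefore held at least $L-L/q$. Hence

$$1\ \ge\ L+(d-2)\Big(L-\frac Lq\Big)\ =\ L\cdot\frac{(q-1)(d-1)+1}{q}.\qquad\square$$

We record one estimate. For $\sigma=\min\{\delta,\frac1{(q-1)(d-1)+1}\}$,

$$(d-1)q\sigma=\big((q-1)(d-1)+1\big)\sigma+(d-2)\sigma\le 1+(d-2)\delta .$$

Consequently

$$\varphi_d(\delta)\le\frac1{d-1}+\delta-\frac{\delta}{d-1}, \tag{2}$$

with equality when $1/\delta=(q-1)(d-1)+1$ for an integer $q$.

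## 3. THE ALGORITHM

Let $f$ be a fractional flow of congestion at most one. The algorithm moves commodities along arcs and outputs the paths they trace. It maintains a flow $x$, initially $f$, that routes all commodities from their *current* positions to $t$.

Let $H$ be the support of $x$. An arc whose flow reaches zero is deleted permanently, so $H$ stays acyclic. A *source* of $H$ is a node with an outgoing arc but no incoming arc.

### 3.1 Four Operations

Each node is *open* or *sealed*. Initially all nodes are open, and $t$ always remains open. Commodities at sealed nodes are held in bundles. While $H$ has an arc, we perform the first applicable operation in the following list.

1. **Delivery.** Suppose $B$ is a bundle at $u$, the node $v$ is open, and $x(u,v)\ge|B|$. Move the commodities of $B$ to $v$, subtract $|B|$ from $x(u,v)$, and dissolve the bundle.

2. **Final delivery.** Suppose $B$ is a bundle at $u$, the node $v$ is sealed, and $x(u,v)=|B|$. Move $B$ to $v$ and delete the arc. The bundle stays intact and is called *foreign* at $v$.

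3. **Sealing.** Suppose $v\ne t$ is open and has either no incoming arc, or exactly one incoming arc, with a sealed tail. Seal $v$ and pack the commodities now at $v$ using Lemma 2.1. These bundles are *native* for as long as they stay at $v$.

4. **Augmentation.** Find an undirected cycle in $H$, with a direction of traversal, such that every forward arc has a sealed tail. Add $\epsilon$ to the forward arcs and subtract $\epsilon$ from the backward arcs. Take $\epsilon$ as large as possible subject to $x\ge0$ and to condition (c) below.

**LEMMA 3.1.** *The following hold throughout.*

*(a) If $u$ is open, then $x(u,v)\le f(u,v)$ for every arc $(u,v)$.*

*(b) A sealed node has at most one incoming arc, and the tail of that arc is sealed.*

*(c) If $B$ is native at $u$ and $v$ is sealed, then $x(u,v)\le|B|$.*

PROOF. Only arcs with sealed tails are ever increased, which gives (a). Statement (b) holds when a node is sealed, and arcs are never added.

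For (c), note that when $u$ is sealed all its out-neighbours are open, by (b). When an out-neighbour $v$ is sealed later, no delivery is applicable. So at that moment $x(u,v)<|B|$ for every bundle $B$ at $u$. Afterwards $x(u,v)$ increases only in augmentations, which respect (c). $\square$

By (a) and flow conservation, the commodities at an open node $v\neq t$ have total size at most $f(v)\le1$. Thus Lemma 2.1 does apply when $v$ is sealed.

### 3.2 Existence of Augmenting Cycles

**LEMMA 3.2.** *If none of operations 1–3 applies, then every source of $H$ is sealed and has at least two outgoing arcs.*

PROOF. A source $u$ is sealed because operation 3 does not apply. Suppose $(u,v)$ is its only outgoing arc. Then $x(u,v)$ is the total size of the bundles at $u$. If $v$ is open, a delivery applies. So $v$ is sealed.

If $u$ has a native bundle $B$, then (c) gives $x(u,v)=|B|$. Otherwise all bundles at $u$ are foreign. There is only one, since a final delivery to $u$ deletes its only incoming arc. In both cases a final delivery applies, a contradiction. $\square$

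**LEMMA 3.3.** *If $H$ has an arc and none of operations 1–3 applies, then an augmentation with $0<\epsilon<\infty$ can be found in polynomial time.*

PROOF. We construct a walk. It starts at $t$, traverses an arc backward, and continues by these rules.

- After a backward step, take another backward step if possible. Otherwise we are at a source, and we leave it forward along a different arc, using Lemma 3.2.
- After a forward step into a sealed node, take another forward step. One exists by flow conservation.
- After a forward step into an open node $v$, step backward along a different arc entering $v$.

Every forward step leaves a sealed node. We must check that the last rule can be followed. If $v\ne t$, then $v$ has a second incoming arc, as otherwise it could be sealed.

Suppose $v=t$ and the only arc entering $t$ has a sealed tail $u$. Every non-isolated node of $H$ other than $t$ then has a directed path to $u$. By (b), $H$ is a single directed path, apart from isolated nodes. This contradicts Lemma 3.2.

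The walk never uses an arc twice in succession, so its first repeated node closes a cycle of the required kind. As $H$ is acyclic, the cycle has a backward arc, and $\epsilon$ is finite. As no final delivery applies, every inequality in (c) is strict, and $\epsilon>0$. $\square$

### 3.3 The Congestion Bound

**THEOREM 3.4.** *Let $d\ge2$, let all sizes be at most $\delta\le1$, and let $f$ have congestion at most one. In polynomial time we can find an unsplittable $d$-furcated flow $F$ with*

$$F(v)\le f(v)+\varphi_d(\delta)\quad\text{and}\quad F(a)\le f(a)+\varphi_d(\delta)$$

*for all $v\in V$ and $a\in A$.*

PROOF. Each commodity moves at most $|V|$ times, and each node is sealed at most once. Each augmentation deletes an arc or is immediately followed by a move. So the algorithm stops after polynomially many operations. Then $x=0$, and all commodities are at $t$.

Fix a node $v\in V$ that some commodity visits. Nothing leaves $v$ while it is open. The commodities that ever visit $v$ are therefore those present when it is sealed, of total size at most $f(v)$, together with at most one foreign bundle. Every bundle was created by Lemma 2.1, so $F(v)\le f(v)+\varphi_d(\delta)$.

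At most $d-1$ native bundles and one foreign bundle leave $v$, each on a single arc. Hence $F$ is $d$-furcated.

To obtain the bound on arcs as well, subdivide every arc by a new node before running the algorithm. $\square$

**COROLLARY 3.5.** *For $d\ge2$, unsplittable $d$-furcated routing to a single sink has a 2-approximation algorithm for minimising the maximum node load, and a 3-approximation algorithm for minimising the maximum arc flow.*

PROOF. For node loads, scale so that the fractional optimum is one. All sizes are then at most one, and $\varphi_d(1)=1$.

For arc flows, solve a linear program for the least $\lambda$, no smaller than the largest size, such that some fractional flow has arc flows at most $\lambda$ and loads at most $d\lambda$. This $\lambda$ is a lower bound on the optimum. Divide by $d\lambda$ and apply Theorem 3.4. Since $\varphi_d(1/d)=2/d$, each arc gains at most $2\lambda$ in the original units. $\square$

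## 4. A MATCHING LOWER BOUND

We use a complete tree, as in [3, Theorem 5.1]. The commodities are chosen so that the pigeonhole principle forces one more of them down at each level.

**THEOREM 4.1.** *For all $d\ge2$, $0<\delta\le1$ and $\epsilon>0$, there is an instance with sizes at most $\delta$ and a fractional flow of congestion at most one, in which every unsplittable $d$-furcated flow has congestion at least $1+\varphi_d(\delta)-\epsilon$.*

PROOF. Let $q$ attain the maximum defining $\varphi_d(\delta)$. Put

$$M=(q-1)(d-1)+1,\qquad \sigma=\min\{\delta,1/M\},$$

so that $\varphi_d(\delta)=q\sigma$. Take a complete $k$-ary tree with levels $0,\dots,q$, directed away from the root, and join each leaf to $t$.

At every tree node place $M$ *marked* commodities of size $(1-\frac1k)\sigma$. Add unmarked commodities, each of size at most $\delta$, to bring the total at that node to $1-\frac1k$. If every internal node divides its load equally among its children, then by induction each node receives at most $\frac1k$. So there is a fractional flow of congestion at most one.

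Now take any unsplittable $d$-furcated flow. We claim that, for $0\le i\le q$, some node at level $i$ receives at least $i$ marked commodities from above. This is trivial for $i=0$. Suppose it holds for a node $v$ at level $i\le q-1$. The number of marked commodities leaving $v$ is at least

$$M+i\ \ge\ i(d-1)+1+i\ =\ id+1 .$$

They use at most $d$ arcs, so some child of $v$ receives at least $i+1$ of them. This proves the claim.

Some leaf thus receives $q$ marked commodities in addition to its own. Its load is at least $(1-\frac1k)(1+q\sigma)$, which suffices for large $k$. $\square$

Theorems 3.4 and 4.1 together prove Theorem 1.1.

## 5. FLOWS WITH COSTS

In this section commodities may be split, so only the total demand $r_v$ at each node matters. Each arc has a cost $c(a)\ge0$, and $c(f)=\sum_a c(a)f(a)$.

### 5.1 Total Cost

**THEOREM 5.1.** *For $d\ge2$ and every fractional flow $f$ of congestion at most one, there is a $d$-furcated flow $F$ with congestion at most $1+\frac1{d-1}$ and $c(F)\le c(f)$.*

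The constant is best possible even with zero costs [3, Theorem 5.1]. As in [3] and in cost-preserving rounding for scheduling [8], we arrange that each node is overloaded only once.

We use uncapacitated transshipment problems on acyclic digraphs in which no arc leaves $t$. Every node other than $t$ has a prescribed *supply*, its outflow minus its inflow. By duality, a solution $x$ is optimal exactly when it has a *certificate*. This is a potential $\pi$ with $\pi(t)=0$ and $\pi(u)\le c(u,v)+\pi(v)$ on every arc, with equality on the support of $x$. Call $x$ *basic* if its support is an undirected forest.

**LEMMA 5.2.** *Let $x$ be basic and optimal, with certificate $\pi$. Let $s$ be a node with no incoming arcs, supply $y_0$, and more than $d$ support arcs. Suppose the problem remains feasible when $s$ has supply zero. Then, for some supply $y\in[0,y_0)$ at $s$, there is a basic optimal solution $x'$ with certificate $\pi'$ such that:*

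*(a) $x'\le x$ on the arcs entering $t$;*

*(b) in the support of $x'$, the node $s$ has exactly $d$ arcs and is not connected to $t$;*

*(c) $c(x')+(y_0-y)\pi'(s)\le c(x)$ and $\pi'(s)\le\pi(s)$.*

PROOF. Break ties by adding $\eta,\eta^2,\dots$ to the costs of the arcs outside the support of $x$. Every undirected cycle contains such an arc. For small $\eta>0$, no cycle now has signed cost zero, and every previously nonzero signed cost keeps its sign. Hence each supply $y\in[0,y_0]$ has a unique optimum $x(y)$. It is basic and optimal for the original costs, and $x(y_0)=x$.

For $y<\bar y$, decompose $x(\bar y)-x(y)$ into sign-consistent $s$–$t$ paths and cycles. There is no cycle, for it would improve one of the two solutions. So $x(\cdot)$ is continuous, and it is nondecreasing on arcs leaving $s$ or entering $t$.

Let $y$ be the largest supply at which $s$ has at most $d$ support arcs, and set $x'=x(y)$. Then (a) holds. For $\bar y$ slightly larger than $y$, the support of $x(\bar y)$ is a forest containing that of $x'$. The difference is thus carried by the unique $s$–$t$ path in this forest. So $s$ gains exactly one support arc, the first arc of that path. This gives (b).

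Let $\pi'$ certify $x'$ for the original costs. Weak duality gives

$$c(x)\ge c(x')+(y_0-y)\pi'(s),\qquad c(x')\ge c(x)-(y_0-y)\pi(s).$$

These imply (c). $\square$

PROOF OF THEOREM 5.1. Write $E=\frac1{d-1}$. Restrict $G$ to the support of $f$, and fix the outgoing flows of $F$ node by node in topological order. For an unprocessed node $v$, let $r_v$ include the flow already committed to arcs entering $v$.

We maintain a transshipment problem based on the auxiliary digraph of [3]. Each unprocessed $v$ has a copy $v^-$ with supply $1$ and a copy $v^+$ with supply $r_v-1$. Put $t^+=t$. There are three kinds of arc.

- Each remaining arc $(u,v)$ gives an arc $(u^-,v^+)$ of cost $c(u,v)$.
- Each $v$ has a *node arc* $(v^-,v^+)$ of cost zero, which carries its unused capacity.
- Some nodes $v$ have an *overflow arc* $(v^+,t)$. Write $e_v$ for its flow, with $e_v=0$ if there is no such arc.

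We also maintain a basic optimal solution $x$, with certificate $\pi$, such that:

(i) every overflow arc satisfies $0<e_v\le E$ and $e_v<r_v$;

(ii) the committed cost plus $c(x)$ is at most $c(f)$.

Initially there are no overflow arcs. The flow $f$ gives a feasible solution, so any basic optimum will do. We process the first remaining node $s$ in three steps.

*Step 1: reduce the outdegree.* Let $y_0\le1$ be the flow leaving $s^-$ on arcs other than its node arc. The balance equations give $r_s=y_0+e_s$. So the final load of $s$ satisfies $r_s\le1+E=dE$.

Delete $s^+$ and give $s^-$ supply $y_0$. The remaining solution is still certified by $\pi$. The deleted arcs had cost $e_s\pi(s^+)\ge e_s\pi(s^-)$.

The problem is also feasible with supply zero at $s^-$. To see this, view the solution as an ordinary flow in which $v^+$ passes its used capacity to $v^-$, and remove the flow paths starting at $s^-$.

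If $s^-$ has more than $d$ support arcs, apply Lemma 5.2 to obtain $x',\pi',y$, and delete any overflow arcs that become empty. Otherwise let $x',\pi',y$ be the current solution, certificate and supply. Put $z=r_s-y$. In both cases,

$$c(x')+z\,\pi'(s^-)\le c(x), \tag{3}$$

where $x$ is the solution before $s^+$ was deleted.

*Step 2: distribute $z$.* Call a support arc $(s^-,w^+)$ *private* if $w^+$ is not connected to $t$ in the support of $x'$ with $s^-$ removed. In that case $w$ has no overflow arc. Since the support is a forest, at most one support arc at $s^-$ is not private.

If Lemma 5.2 was applied, there are $d$ private arcs. Assign $z_w=z/d\le E$ to each.

Otherwise $z=e_s\le E$. If $z>0$, assign all of it to one private arc or to a support arc $(s^-,t)$. We claim that one exists. Suppose not. By (i) we have $y_0>0$, so $s^-$ has exactly one support arc $(s^-,w^+)$. Here $w\ne t$, and $w^+$ is connected to $t$ avoiding $s^-$.

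The node arc of $s$ must have been empty, or it would have closed a cycle with the overflow arc of $s$. Thus $(s^-,w^+)$ carries one unit. But the total inflow to $w^+$ is $1-(r_w-e_w)$. By (i), this is at most one, and it is less than one if $w$ has an overflow arc. So $w^+$ has no other support arc and cannot be connected to $t$. This contradiction proves the claim.

*Step 3: commit.* Set $F(s,w)=x'(s^-,w^+)+z_w$, where unassigned $z_w$ are zero. This uses at most $d$ arcs. Add $F(s,w)$ to $r_w$ for $w\ne t$, and delete $s^-$. For each $w\neq t$ with $z_w>0$, create an overflow arc with cost $\pi'(w^+)$ and flow $z_w$.

The new solution is feasible and is certified by $\pi'$. It is basic, because the new arcs join $t$ to distinct components not containing $t$. The new overflow arcs satisfy (i), since $x'(s^-,w^+)>0$, and the old ones do so by Lemma 5.2(a). Each unit of $z$ is charged $c(s,w)+\pi'(w^+)=\pi'(s^-)$, so (3) preserves (ii).

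When all nodes have been processed, (ii) says that $c(F)\le c(f)$. $\square$

### 5.2 A Lower Bound for Individual Costs

Theorem 5.1 preserves the average cost of the traffic. Can it also protect the worst-off source? Suppose each node divides all its traffic in the same proportions. For an acyclic flow $F$, the *unit cost* at a node with positive load is then

$$D_F(v)=\sum_{w}\frac{F(v,w)}{F(v)}\big(c(v,w)+D_F(w)\big),\qquad D_F(t)=0,$$

where the sum is over arcs carrying flow. In this subsection a *source* is a node with positive demand.

**THEOREM 5.3.** *There are acyclic networks in which a minimum cost flow of congestion one gives every source unit cost $1$, while every $d$-furcated flow giving every source unit cost at most $1$ has congestion*

*(i) at least $1+\frac1{d-2}-\epsilon$, for any given $d\ge3$ and $\epsilon>0$;*

*(ii) $\Omega(\log n)$ for $d=2$, where the number of nodes $n$ is arbitrarily large.*

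PROOF. Let $G$ be an acyclic network with nodes $v_1,\dots,v_p$ in topological order, each able to reach $t$, and demands $r_1,\dots,r_p$. Suppose it has a fractional flow $g$ of congestion at most one, while every $(d-1)$-furcated flow has congestion at least $K$.

Take $N\ge2$ copies of $G$ sharing the sink. Their arcs cost $1$ if they enter $t$, and $0$ otherwise. Put $\theta_i=(2N)^{-i}$. For each $i\le p$, add a node $z_i$ with a zero-cost arc to $t$. Join every copy of $v_i$ to $z_i$ by an arc of cost $1-\theta_i$. Finally, feed each copy of $v_i$ through a single arc from a new source of demand $(1-\frac1N)r_i+\frac1N$. No other node has demand.

Let $f$ route $(1-\frac1N)g$ in each copy and send $\frac1N$ from each copy of $v_i$ through $z_i$. It has congestion one. Every path from a copy of $v_i$ to $t$ costs $1$, or $1-\theta_j$ for some $j\ge i$. Hence

$$D_f(v_i)\le1-\theta_i/N<1-\theta_{i+1}. \tag{4}$$

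Give the arc feeding $v_i$ the cost $1-D_f(v_i)$. Every source now has unit cost $1$. Since $f$ saturates every $z_i$, it has minimum cost among flows of congestion one.

Let $F$ be $d$-furcated, with congestion $C$ and unit cost at most $1$ at every source. Then $D_F(v_i)\le D_f(v_i)$ in every copy. By (4), each copy of $v_i$ must use its arc to $z_i$. It therefore uses at most $d-1$ arcs of its copy of $G$.

The nodes $z_i$ receive at most $pC$ in total, so some copy sends them at most $pC/N$. In that copy, keep the arcs used by $F$, and add one outgoing arc of $G$ at any node that has none. Reroute the flow sent to the nodes $z_i$ along these arcs to $t$.

The result is a $(d-1)$-furcated flow in $G$ of congestion at most $C(1+p/N)$. It routes at least $(1-\frac1N)r_i$ from each $v_i$. Discarding surplus flow and rescaling gives

$$C\ \ge\ K\cdot\frac{N-1}{N+p}.$$

For (i), [3, Theorem 5.1] provides trees with $K$ arbitrarily close to $1+\frac1{d-2}$, and we take $N$ large.

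For (ii), let $G$ be a complete binary tree of depth $h$, directed away from the root, with demand $\frac12$ at every node and leaves joined to $t$. Equal splitting has congestion at most one. In a confluent flow, the path from the root collects $K=(h+1)/2$. Taking $N=p+2$ gives $C\ge(h+1)/4$ with $n=O(4^h)$ nodes. $\square$

## 6. CONCLUSION

We have determined the congestion gap of unsplittable $d$-furcated flows, for a single sink and uniform node capacities, for all $d\ge2$ and every bound on the commodity sizes. Two questions remain.

First, a bifurcated flow of congestion two can be chosen to be unsplittable, or to cost no more than the fractional flow. Can it have both properties at once? Our two proofs do not combine directly.

Second, we have no upper bound to match Theorem 5.3. Do three next hops suffice for constant congestion when no source may pay more than before?

## 7. REFERENCES

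[1] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta, "(Almost) tight bounds and existence theorems for confluent flows", *Proceedings of STOC*, pp529-538, 2004.

[2] Y. Dinitz, N. Garg and M. Goemans, "On the single-source unsplittable flow problem", *Combinatorica*, **19**, pp17-41, 1999.

[3] P. Donovan, B. Shepherd, A. Vetta and G. Wilfong, "Degree-constrained network flows", *Proceedings of STOC*, 2007.

[4] R. Graham, "Bounds on multiprocessing timing anomalies", *SIAM Journal on Applied Mathematics*, **17**, pp416-429, 1969.

[5] N. Kumar and C. Swamy, "Single-source minimum-cost unsplittable flow in general directed graphs", arXiv:2612.31717, 2026.

[6] B. Li, H. Moulin, A. Sun and Y. Zhou, "On Hill's worst-case guarantee for indivisible bads", *ACM Transactions on Economics and Computation*, 2024.

[7] A. Ramos, D. Hulak and R. de Queiroz, "A formal counterexample to the cost-preserving single-source unsplittable flow conjecture", *Archive of Formal Proofs*, 2026.

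[8] D. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem", *Mathematical Programming*, **62**, pp461-474, 1993.
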